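# Strassen Attention, Transseries and the Limits of Depth in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a small standard Transformer cannot simulate one Strassen attention head, even with polynomial depth. The Transformer may be unmasked and may use exact softmax, arbitrary real weights and arbitrary positional encodings. The task is a soft version of Match3, which one Strassen head computes in dimension six. If standard Transformers with $L$ layers, $H$ heads and embedding dimension $d$ solve it on $n$ tokens to arbitrary accuracy, then $L^2H(d+H)=\Omega(n)$, whatever bound is placed on their MLPs. For constant $L\ge2$ and constant $H$ this is tight. We also determine which connected pairwise attention patterns small standard Transformers can simulate: exactly the trees. Finally, we show that Strassen attention in turn needs $\Omega(n)$ heads to simulate one third-order head. The proofs are unconditional and work by running the Transformer over a field of transseries. They concern high accuracy and do not settle the Boolean Match3 conjecture.

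## 1 Introduction

**Can depth stand in for higher-order attention?** Standard attention compares tokens two at a time. Third-order attention [14] and Strassen attention [11] compare three, at a higher computational cost. The theoretical case for paying this cost rests mostly on comparisons with a single standard layer, although real Transformers have many layers. The difference matters: function composition is impossible for one small layer and easy for two. Sanford, Hsu and Telgarsky [14] conjectured that Match3, the detection of triples summing to zero, remains hard at every subpolynomial depth. Behind this conjecture lies a more basic question. Does one triple-wise head compute anything that a small, deep standard Transformer cannot?

**Known limitations of Transformers.** Hahn [10] proved lower bounds for hard attention. For softmax attention, communication complexity gives bounds for one layer of limited precision [12, 14]. Kozachinskiy et al. [11] introduced the split VC dimension to remove the precision assumption, still for one layer. Chen, Peng and Wu [6] reached every constant depth, assuming causal masking and limited precision.

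Dooley et al. [7] recently treated unmasked, real-valued Transformers with several layers. They bounded the VC dimension by $O(n^4)$ and the split VC dimension by $O(n^6)$. They deduced that some non-explicit symmetric functions are inexpressible, and that distant bits of a real number cannot be read. Their bounds are governed by the number of exponentials in the network. A Strassen head, like a standard head, needs only $O(n^2)$ exponentials, so these bounds do not distinguish the two.

**Mechanisms beyond pairs.** Chakrabarti, Pitassi and Alman [5] placed the triple-wise mechanisms in a common family, poly-attention. Its tree-shaped members run in quadratic time, and they give conditional superquadratic lower bounds for the others. Running time alone does not yield an unconditional separation for Strassen attention. That mechanism runs in time $n^{\omega+o(1)}$, and the matrix multiplication exponent $\omega$ may equal 2.

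**Our contributions.** We answer the question above in the infinite-precision model of [11], extended to many layers.

- **We separate Strassen attention from deep standard attention.** The task, SoftMatch3, asks for a softmax average of the triple sums $p_i+p_j+p_k$ that favors sums near zero.

  ***Main Theorem.*** *Suppose $L^2H(d+H)\le10^{-6}n$, and fix any bound on the size of the MLPs. For every sufficiently large $M$, no standard Transformer with $L$ layers, $H$ heads and dimension $d$ solves SoftMatch3 on $n$ integers from $[-M,M]$ with margin $e^{-M^4}$.*

  Thus constant dimension and a constant number of heads require depth $\Omega(\sqrt n)$. If depth and size are both $n^{o(1)}$, then even $n^{4/3-\delta}$ extra pause tokens do not suffice, for any fixed $\delta>0$.

- **We develop a new lower bound method.** We evaluate the Transformer on formal asymptotic series. There we can differentiate with respect to one entry of the target's attention matrix while all tokens stay fixed. This gives $\Omega(n^2)$ linear relations per input, and comparing their leading terms shows that a small network cannot satisfy them all.

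- **We show that the bound is tight at constant depth.** Two standard layers of dimension $O(n)$ solve the task. With a constant number of heads, any further constant number of layers saves at most a constant factor.

- **We locate the other mechanisms.** Small standard Transformers simulate a connected pairwise attention pattern if and only if it is a tree. Third-order attention is out of reach of small deep Strassen Transformers.

We do not prove the Boolean conjecture of [14]. Our margin is very small, and we give no explicit bound on how large $M$ must be. A comparable bound for an explicit Boolean task with short tokens would imply lower bounds for constant-depth symmetric circuits that are currently unknown [6].

**Paper organization.** Section 2 defines the model, the task and the series we use. Section 3 develops the method and proves the Main Theorem. Section 4 gives upper bounds. Section 5 treats tree and third-order attention.

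## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An attention head receives $x_1,\dots,x_N\in\mathbb R^d$. At position $i$ it forms scores $\zeta_t\in\mathbb R$ and values $v_t\in\mathbb R^d$, and outputs
$$a=\sum_t\pi_tv_t,\qquad \pi_t=e^{\zeta_t}/S,\qquad S=\sum_te^{\zeta_t}.$$

- *Standard attention* has $t=j\in[N]$, with $\zeta_t=x_i^\top Qx_j$ and $v_t=Vx_j$.
- *Strassen attention* has $t=(j,k)\in[N]^2$, with $\zeta_t=f_i\cdot g_j+g_j\cdot h_k+h_k\cdot f_i$ and $v_t=V(V_1x_j\odot V_2x_k)$.
- *Third-order attention* has the same values, with $\zeta_t=f_i\cdot(g_j\odot h_k)$.

Here $f_i,g_j,h_k$ are linear images of $x_i,x_j,x_k$, and $\odot$ is the coordinatewise product. The factor $1/\sqrt d$ and the output projection are absorbed into the matrices.

**Definition 2.1.** A Transformer of *shape* $(L,H,d,P,N)$ acts on $N$ vectors $x_i^0\in\mathbb R^d$ by
$$x_i^\ell=\mathrm{MLP}_\ell\Big(x_i^{\ell-1}+\sum_{h=1}^Ha_i^{\ell,h}\Big),\qquad \ell\in[L],$$
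where $a_i^{\ell,h}$ is the output at position $i$ of a head applied to $x^{\ell-1}$. The output $y_i$ is the first coordinate of $x_i^L$. Each $\mathrm{MLP}_\ell$ is a circuit with at most $P$ gates, chosen from real constants, $+$, $\times$, $\div$, $\sqrt{\ }$ and ReLU. On legal inputs, denominators must be nonzero and radicands positive.

These MLPs include ReLU networks and layer normalization.

For $p\in\mathbb Z^n$ put $s_{ijk}=p_i+p_j+p_k$ and $z_{ijk}=-s_{ijk}^2$, and define
$$Z_i=\sum_{j,k\in[n]}e^{z_{ijk}},\qquad F_i=\frac1{Z_i}\sum_{j,k\in[n]}s_{ijk}\,e^{z_{ijk}}.\tag{1}$$
Up to a shift, the temperature and tie-breaking, these are the attention weights with which [11] solves Match3.

**Definition 2.2.** In the task $\mathrm{SoftMatch3}[n,M]$, position $i\in[n]$ receives an integer $p_i\in[-M,M]$ and a real threshold $\tau_i\in[-4M,4M]$. Its initial vector is $\mathrm{enc}(i,p_i)+(\tau_i,0,\dots,0)$, where $\mathrm{enc}$ is an arbitrary function into $\mathbb R^d$. The other $N-n\ge0$ positions are pause tokens with arbitrary fixed vectors. With $\varepsilon=e^{-M^4}$, we require for all $i\in[n]$ that
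$$y_i>0\ \text{ if }F_i\ge\tau_i+\varepsilon,\qquad y_i\le0\ \text{ if }F_i\le\tau_i-\varepsilon.$$

A Transformer that reads only $p$ and approximates every $F_i$ with error below $\varepsilon$ solves this task with one more coordinate: it carries $\tau_i$ along and subtracts it at the end. Our lower bounds therefore also apply to approximation, with $d+1$ in place of $d$.

**Transseries.** We recall a standard construction; see [8, 9] or [2, Appendix A]. Let $K$ be an ordered field and $G$ an ordered abelian group. The ordered field $K[[G]]$ consists of the formal sums $\sum_{g\in G}f_g\,g$ whose support contains no infinite increasing sequence. The sign of a sum is the sign of its leading coefficient.

Let $E_0=\mathbb R[[X^{\mathbb R}]]$, with $X$ infinitely large, and let $A_0$ consist of the series involving only positive powers of $X$. Given $E_k$ and $A_k$, take a multiplicative copy $e^{A_k}$ of the ordered group $A_k$ and set $E_{k+1}=E_k[[e^{A_k}]]$. Let $A_{k+1}$ consist of the sums $\sum_af_ae^a$ involving only $a>0$. Put $\mathbb E=\bigcup_kE_k$.

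Each $E_k$ is also the full field of real series in the *monomials* $X^ce^{a_0}\cdots e^{a_{k-1}}$, with $c\in\mathbb R$ and $a_j\in A_j$. The monomials of all levels form an ordered group $\mathfrak M$. We write $\operatorname{lm}f$ for the leading monomial of $f\ne0$. We write $f\prec g$ if $f/g$ is infinitesimal, and $f\asymp g$ if $\operatorname{lm}f=\operatorname{lm}g$. The *rank* of a subgroup of $\mathfrak M$ is the largest number of multiplicatively independent elements in it.

Every $f\in E_k$ is uniquely $a_0+\dots+a_k+c+\delta$, with $a_j\in A_j$, $c$ real and $\delta$ infinitesimal. Its exponential is
$$\exp f=e^{a_0}\cdots e^{a_k}\,e^c\sum_{j\ge0}\delta^j/j!.\tag{2}$$
We call $f$ *bounded* if all $a_j$ vanish, or equivalently if $\operatorname{lm}(\exp f)=1$. Write $\exp_k$ for the $k$-th iterate of $\exp$.

**Fact 2.3.** *Let $\Phi(u)$ be an existential formula in the language of ordered rings with $\exp$. If it holds for arbitrarily large real $u$, then it holds in $\mathbb E$ at $u=\exp_{k_0}(X)$, for some $k_0\ge0$.*

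Indeed, by Wilkie's theorem [15], every subset of $\mathbb R$ definable in this language is a finite union of points and intervals. So $\Phi$ holds for all large real $u$. Van den Dries, Macintyre and Marker [8] proved that the field $\mathbb T$ of logarithmic-exponential series is an elementary extension of the real exponential field. Hence $\Phi(X)$ holds in $\mathbb T$. By construction, $\mathbb T$ is the increasing union of the copies of $\mathbb E$ obtained by replacing $X$ with its iterated logarithms. The finitely many witnesses lie in one such copy.

## 3 Theoretical Limitations of Deep Transformers via Twisted Derivations

The scores of a constant-dimensional Strassen head depend on only $O(n)$ numbers. We want to treat its $\Theta(n^2)$ pairwise exponentials as independent variables nonetheless, in a way that tolerates approximation errors. Fix $u=\exp_{k_0}(X)$, and note that $u^b\in A_{k_0}$ for all $b>0$.

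**Definition 3.1.** For an integer $b\ge1$, let $\chi_b(f)\in\mathbb R$ be the coefficient of the monomial $u^b$ in $f\in\mathbb E$. A *twist* is a finite real linear combination of the $\chi_b$.

The next lemma modifies the recursive construction of the usual derivative of transseries [9]. The idea of separating exponentials by derivations goes back to Ax [3].

**Lemma 3.2.** *For every twist $\chi$ there is an $\mathbb R$-linear derivation $D$ of $\mathbb E$ such that:*

1. *$D(\exp f)=(Df+\chi(f))\exp f$ for all $f$;*
2. *$Du=0$;*
3. *if $b>0$ and $|f|\le e^{-u^b}$, then $|Df|<e^{-u^b/2}$.*

*Proof.* Set $D=0$ on $E_0$, and extend $D$ from $E_k$ to $E_{k+1}$ by
$$D\Big(\sum_af_ae^a\Big)=\sum_a\big(Df_a+(Da+\chi(a))f_a\big)e^a.\tag{3}$$
The new coefficients lie in $E_k$ and no new exponent $a$ appears, so this is well defined. It is a derivation because $a\mapsto Da+\chi(a)$ is additive.

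A family in $E_{k+1}$ is summable as a family of real series exactly when its exponents $a$ contain no infinite increasing sequence and, for each $a$, its coefficients at $e^a$ are summable in $E_k$. By induction, (3) preserves summable families and their sums. Hence $D\exp\delta=(D\delta)\exp\delta$ for infinitesimal $\delta$. Item 1 now follows from (2) and (3), since $\chi$ vanishes on bounded elements.

For $j<k_0$, the monomial $\exp_j(X)$ is not a power of $u$, so $\chi$ vanishes on it. Starting from $DX=0$ and applying item 1 repeatedly gives item 2.

For item 3, suppose first that $f\in E_{k_0+1}$. Every exponent $a$ occurring in $f$ satisfies $a\le-u^b$. The same then holds for $Df$, which proves the claim. Now let $f\in E_{k+1}$ with $k>k_0$. Then $f=f_0+\sum_{a<0}f_ae^a$ with $f_0\in E_k$. Both the last sum and its image under $D$ are smaller in absolute value than every positive element of $E_k$. Thus $|f_0|\le e^{-u^b}$. By induction $|Df_0|<e^{-u^b/2}$, and so $|Df|<e^{-u^b/2}$. ∎

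**Example.** Take $p_1=u$, $p_2=u^2$, $p_3=u^4$ and $\chi=\chi_3$. Then $D$ annihilates $p_1,p_2,p_3,e^{p_1p_3}$ and $e^{p_2p_3}$, whereas $De^{p_1p_2}=e^{p_1p_2}$. So $D$ moves the interaction of tokens 1 and 2 without moving either token.

Twisted derivatives will express many sums of exponentials as linear combinations of the network's own exponentials, with coefficients in a field with few generators. The following lemma limits such expressions, however much cancellation they involve. Its first step is a differential form of Abhyankar's inequality [1].

**Lemma 3.3 (Coset lemma).** *Let $C\subseteq\mathbb E$ be a field generated over $\mathbb R$ by at most $r$ elements, and let $\mathcal E\subseteq\exp(C)$ be finite. Let $U_\lambda$, for $\lambda$ in a finite set $\Lambda$, be $C$-linear combinations of $\mathcal E$. Suppose that*
$$U_\lambda=\sum_{\ell=1}^\Delta\kappa_{\lambda\ell}\,g_{\lambda\ell}+R_\lambda,\qquad \kappa_{\lambda1}g_{\lambda1}\succ\dots\succ\kappa_{\lambda\Delta}g_{\lambda\Delta}\succ R_\lambda,$$
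*where $\kappa_{\lambda\ell}\in C\setminus\{0\}$ and $g_{\lambda\ell}\in\exp(C)$. Then the monomials $\operatorname{lm}g_{\lambda\ell}$ lie in at most $|\mathcal E|$ cosets of some subgroup of $\mathfrak M$ of rank at most $(\Delta+1)r$.*

*Proof.* Every homomorphism $\varphi:\mathfrak M\to(\mathbb R,+)$ gives a derivation
$$\partial_\varphi\sum c_{\mathfrak m}\mathfrak m=\sum c_{\mathfrak m}\varphi(\mathfrak m)\mathfrak m.$$
Let $\nabla f$ be the function $\varphi\mapsto\partial_\varphi f$. We view it in the $\mathbb E$-vector space of all $\mathbb E$-valued functions of $\varphi$. Since $\partial_\varphi$ commutes with infinite sums, $\nabla\exp f=(\exp f)\nabla f$ for bounded $f$.

For a finite-dimensional subspace $W$, the set $C(W)=\{f:\nabla f\in W\}$ is a field containing $\mathbb R$. Let $\mathfrak N(W)$ be the group of leading monomials of its nonzero elements. We claim that
$$\operatorname{rank}\mathfrak N(W)\le\dim W.\tag{4}$$
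Suppose $f_1,\dots,f_s\in C(W)$ have independent leading monomials. Choose $\varphi_1,\dots,\varphi_s$ so that $(\varphi_a(\operatorname{lm}f_b))_{a,b}$ is the identity matrix. The matrix $(\partial_{\varphi_a}f_b/f_b)_{a,b}$ differs from the identity by infinitesimals, so it is invertible. Thus the $\nabla f_b$ are linearly independent, which proves (4).

We now build a chain of spaces $W_t$, writing $C_t=C(W_t)$ and $\mathfrak N_t=\mathfrak N(W_t)$. Let $W_0$ be spanned by the gradients of the generators of $C$, so that $C\subseteq C_0$. Put $\mathcal G=\exp(C_0)$ and
$$W_{t+1}=W_0+\operatorname{span}\{\nabla g:\ g\in\mathcal G,\ \operatorname{lm}g\in\mathfrak N_t\}.$$
The chain is increasing, by induction. If $g=\exp f\in\mathcal G$ has $\operatorname{lm}g=1$, then $f$ is bounded and $\nabla g\in W_0$. So the homomorphism $g\mapsto\nabla g/g\bmod W_0$ on $\mathcal G$ factors through $\operatorname{lm}$. With (4), this gives
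$$\dim W_{t+1}\le r+\operatorname{rank}\mathfrak N_t\le r+\dim W_t.$$
In particular, $\operatorname{rank}\mathfrak N_\Delta\le(\Delta+1)r$.

Let $\mathcal E_t=\mathcal E\cup\{g_{\lambda\ell}:\lambda\in\Lambda,\ \ell\le t\}$, and let $n_t$ count the cosets of $\mathfrak N_t$ that meet $\operatorname{lm}(\mathcal E_t)$. Since $n_0\le|\mathcal E|$, it suffices to prove $n_{t+1}\le n_t$ for $t<\Delta$.

Let $\mathcal V$ be the $C_{t+1}$-span of $\mathcal E_t$. If two elements of $\mathcal E_t$ have leading monomials in the same coset of $\mathfrak N_t$, their ratio lies in $C_{t+1}$. Hence $\dim_{C_{t+1}}\mathcal V\le n_t$.

On the other hand, $\mathcal V$ contains $U_\lambda-\sum_{\ell\le t}\kappa_{\lambda\ell}g_{\lambda\ell}$. The leading monomial of this element lies in the $\mathfrak N_{t+1}$-coset of $\operatorname{lm}g_{\lambda,t+1}$. So each of the $n_{t+1}$ cosets contains the leading monomial of an element of $\mathcal V$. Choose one such element per coset. In any $C_{t+1}$-linear combination of the chosen elements, the nonzero summands have distinct leading monomials and cannot cancel. Therefore $n_{t+1}\le\dim_{C_{t+1}}\mathcal V\le n_t$. ∎

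### 3.1 Main Theorem

**Theorem 3.4.** *Let $N\ge n$ and let $(L,H,d,P,N)$ be a shape with*
$$L^2H(d+H)\,N^3\le10^{-6}\,n^4.$$
*For all sufficiently large $M$, no standard-attention Transformer of this shape solves $\mathrm{SoftMatch3}[n,M]$.*

The statement in the introduction is the case $N=n$. We first describe the inputs on which the Transformer is tested.

**Test inputs.** Assume $n\ge10$ and put $m=\lfloor(n+1)/4\rfloor\ge n/5$. Choose disjoint sets of positions $I_1,I_2,I_3\subseteq[n]$ of sizes $2m-1$, $m$ and $m$. Label the positions of $I_1$ by $2,\dots,2m$, and those of each of $I_2,I_3$ by $1,\dots,m$. Writing $\bar a$ for the label of position $a$, set
$$c_a=-4\bar a\ \text{ on }I_1,\qquad c_a=4\bar a\ \text{ on }I_2,\qquad c_a=4\bar a+1\ \text{ on }I_3,$$
and $c_a=0$ elsewhere.

Let $q\ge n$ be a prime. A *symbol* is a pair $\sigma=(a,\beta)\in[n]\times\mathbb F_q$. Assign to the symbols the distinct exponents $b(\sigma)=2,4,\dots,2^{nq}$, put $B=2^{nq+1}$, and give $\sigma$ the value
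$$p_\sigma(u)=c_au^B+u^{b(\sigma)}.$$
There are $q^2$ *test words* $w=(\alpha,\beta)\in\mathbb F_q^2$. The word $w$ has the symbol $w_a=(a,\alpha a+\beta)$ at position $a$. Any two distinct symbols occur together in at most one test word. A superscript $w$ marks a quantity evaluated on the values of the symbols of $w$.

Let $\theta$ list all real parameters that affect the test words: the head matrices, the MLP constants, the pause vectors and the $nq$ encodings. For a fixed shape, their number grows linearly in $q$. We fix $q$ so large that $|\theta|+n\le q^2/2$.

The next lemma is stated generally enough to be reused in Section 5. It applies backpropagation in the manner of Baur and Strassen [4]. Saha et al. [13] used that tool to study the cost of evaluating Transformers.

**Lemma 3.5.** *Let the score $z_{ijk}$ in (1) be either $-s_{ijk}^2$ or $p_ip_jp_k$. Suppose that Transformers of one fixed shape, with standard or Strassen heads, solve the resulting task for infinitely many $M$. Then there exist:*

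- *an element $u=\exp_{k_0}(X)$, and parameters $\theta$ and thresholds $\tau^w$ over $\mathbb E$, which define a run on each test word;*
- *coefficients $\gamma_w\in\mathbb E$, at least half of which equal $1$;*
- *vectors $\xi^w_{\ell i}\in\mathbb E^d$ for $\ell\in[L]$ and $i\in[N]$,*

*such that every twist $\chi$ satisfies*
$$\sum_w\gamma_w\sum_{i\in I_1}\sum_{j,k\in[n]}\chi(z^w_{ijk})\,(s^w_{ijk}-F^w_i)\,e^{z^w_{ijk}}
=\sum_{w,\ell,i,h}\ \sum_t\chi(\zeta_t)\,\frac{\xi^w_{\ell i}\cdot(v_t-a)}{S}\,e^{\zeta_t}+\mathrm{err},\tag{5}$$
*with $|\mathrm{err}|<e^{-u^{4B}/3}$. On the right, $\zeta_t,v_t,S,a$ belong to head $h$ of layer $\ell$ at position $i$ in the run on $w$.*

*Proof.* A shape admits finitely many wirings, so one wiring works for infinitely many $M$. Fix it.

*Step 1: over the reals.* For a large such $M$, let $u$ be the largest integer with $3nu^B\le M$. All $p_\sigma(u)$ are then legal tokens, and $\varepsilon\le e^{-u^{4B}}$.

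For a test word $w$, consider the continuous map $\tau\mapsto(y_1,\dots,y_n)$ on the box $\prod_i[F_i^w-\varepsilon,F_i^w+\varepsilon]$. By compactness there is $\delta>0$, common to all $w$ and $i$, with $y_i\ge\delta$ on the lower face in direction $i$. On the upper face, $y_i\le0$. By the Poincaré–Miranda theorem, every $\eta\in(0,\delta)^n$ is attained in every box.

Replacing each ReLU occurrence by either the identity or zero produces finitely many smooth maps on open subsets of $\mathbb R^n$. By Sard's theorem, we can choose $\eta$ to be a regular value of all of them, for all $w$. We obtain the following statement $\Phi(u)$:

> There are $\theta$, $\eta$ and $(\tau^w)_w$ such that, for every $w$, the run on $(w,\tau^w)$ is defined and outputs $\eta$, its Jacobian $J_w=\partial y/\partial\tau$ is invertible, and $|\tau_i^w-F_i^w|\le e^{-u^{4B}}$ for all $i$.

Here $J_w$ is computed formally by the chain rule, with $\mathrm{ReLU}'$ equal to $1$ on positive arguments and $0$ otherwise. After quantifying over all intermediate values, $\Phi$ is an existential formula. It holds for arbitrarily large $u$. By Fact 2.3, it holds in $\mathbb E$ at some $u=\exp_{k_0}(X)$. Fix witnesses there.

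*Step 2: differentiating the runs.* Let $D$ be the derivation associated with $\chi$. By Lemma 3.2(1), each head satisfies
$$Da=\sum_t\pi_t\big(Dv_t+(D\zeta_t)(v_t-a)\big)+\sum_t\chi(\zeta_t)\pi_t(v_t-a).$$
The first sum is the ordinary chain rule. Let $\rho^w_{\ell i}$ be the second sum, added over the heads of layer $\ell$ at position $i$. Every MLP gate obeys the ordinary chain rule. This includes a ReLU at zero, because $D0=0$. Consequently
$$D\eta=J_w\,D\tau^w+J'_w\,D\theta+\sum_{\ell,i}J''_{w\ell i}\,\rho^w_{\ell i},$$
with matrices that do not depend on $\chi$. Solving for $D\tau^w$ gives
$$\sum_{i\in I_1}Z_i^w\,D\tau_i^w=\mu_w\cdot D(\theta,\eta)+\sum_{\ell,i}\hat\xi^w_{\ell i}\cdot\rho^w_{\ell i},\tag{6}$$
where $\mu_w\in\mathbb E^{|\theta|+n}$ and $\hat\xi^w_{\ell i}\in\mathbb E^d$ are again independent of $\chi$.

*Step 3: eliminating the parameters.* Among the $\mu_w$, choose a basis of their span whose determinant, in fixed coordinates on that span, has the largest absolute value. This basis has at most $q^2/2$ elements. By Cramer's rule, every other $\mu_w$ is a combination of it with coefficients in $[-1,1]$. Adding these relations gives $\sum_w\gamma_w\mu_w=0$, where $\gamma_w=1$ outside the basis and $|\gamma_w|\le q^2$ throughout.

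Put $\xi^w_{\ell i}=\gamma_w\hat\xi^w_{\ell i}$. By (6), the quantity $\sum_w\gamma_w\sum_{i\in I_1}Z_i^wD\tau_i^w$ equals the main term on the right of (5).

Since $Du=0$, all symbol values have derivative zero. Differentiating (1) then shows that $\sum_w\gamma_w\sum_{i\in I_1}Z_i^wDF_i^w$ equals the left side of (5). Finally, Lemma 3.2(3) gives $|D(\tau_i^w-F_i^w)|<e^{-u^{4B}/2}$. As $Z_i^w\le\exp(O(u^{3B}))$, the error bound follows. ∎

*Proof of Theorem 3.4.* Suppose the theorem fails, and apply Lemma 3.5 with $z_{ijk}=-s_{ijk}^2$. Call $w$ *good* if $\gamma_w=1$. Put
$$\Delta=\lceil100LHN^2/n^2\rceil.$$
The hypothesis implies $n\ge10^6$ and $\Delta\le m$.

*The network's side.* Let $C$ be generated over $\mathbb R$ by $u$, by $\theta$, and by the following elements from each run:

- the coordinates of all $x_i^{\ell-1}$ and all $\xi^w_{\ell i}$;
- the two scalars $S$ and $\xi^w_{\ell i}\cdot a$ for each head and position;
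- the numbers $F_i^w$.

There are at most $q^2(2LN(d+H)+n+1)\le r$ generators, where $r=3q^2LN(d+H)$. All scores $\zeta_t$ and all coordinates of values $v_t$ lie in $C$. Let $\mathcal E$ be the set of all $e^{\zeta_t}$, so that $|\mathcal E|\le q^2LHN^2$. For every twist, the main term on the right of (5) is a $C$-linear combination of $\mathcal E$.

*The target's side.* Let $\Lambda$ consist of the triples $\lambda=(w,j,k)$ with $w$ good, $j\in I_2$ and $k\in I_3$. Then
$$|\Lambda|\ge q^2n^2/50,\qquad |\mathcal E|\le|\Lambda|\Delta/2.\tag{7}$$

For distinct symbols $\sigma,\sigma'$, the number $b(\sigma)+b(\sigma')$ is less than $B$ and has exactly two nonzero binary digits. So if $s$ is a sum of three symbol values,
$$\chi_{b(\sigma)+b(\sigma')}(s^2)=2\cdot(\text{multiplicity of }\sigma)\cdot(\text{multiplicity of }\sigma').\tag{8}$$
For $\lambda=(w,j,k)$, let $U_\lambda$ be the main term on the right of (5) for $\chi=\chi_{b(w_j)+b(w_k)}$. Only the word $w$ contains both $w_j$ and $w_k$, so
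$$U_\lambda=-4\sum_{i\in I_1}(s^w_{ijk}-F_i^w)\,e^{-(s^w_{ijk})^2}-\mathrm{err}.\tag{9}$$

We compare the terms of this sum. For each $i\in I_1$ there are $j',j''\in I_2$ whose labels sum to $\bar i$, and then $s^w_{ij'j''}\prec u^B$. Relative to this triple, every triple whose coefficients $c_a$ have nonzero sum carries weight less than $e^{-u^{2B}/3}$ in (1). Hence $F_i^w\prec u^B$. In (9), however,
$$s^w_{ijk}=\big(4(\bar j+\bar k-\bar i)+1\big)u^B+\text{lower powers of }u.$$
These leading coefficients are nonzero, and their absolute values are distinct for distinct $i$. Thus $s^w_{ijk}-F_i^w\asymp u^B$, and the terms of (9) strictly decrease under $\succ$ as $\bar i$ moves away from $\bar j+\bar k+1/4$. Each term dominates $\mathrm{err}$.

Since $\bar j+\bar k$ is itself a label in $I_1$, the $\Delta$ largest terms satisfy
$$|\bar i-\bar j-\bar k|<\Delta.\tag{10}$$
Call the corresponding sets $\{w_i,w_j,w_k\}$ *triangles*. There are $|\Lambda|\Delta$ distinct triangles. For a triangle with sum $s$, the element $e^{-s^2}$ is a monomial, because $s^2\in A_{k_0}$. By Lemma 3.3, these monomials lie in at most $|\mathcal E|$ cosets of a group of rank $\nu\le(\Delta+1)r$.

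*Few triangles share a coset.* Consider the differences $s^2-s'^2$ over all pairs of triangles in a common coset. They span a rational vector space of dimension at most $\nu$. Choose a basis among them, and let $\mathcal B$ be the set of symbol pairs contained in the at most $2\nu$ triangles involved. Then $|\mathcal B|\le6\nu$.

By (8), the functional belonging to any pair outside $\mathcal B$ vanishes on this space. Two distinct triangles share at most one pair. So a triangle that is not alone in its coset has at least two of its pairs in $\mathcal B$.

Each pair lies in at most one test word, and hence in at most $2\Delta$ triangles by (10). Therefore at most $6\nu\Delta$ triangles are not alone in their coset. This gives
$$|\Lambda|\Delta-6\nu\Delta\le|\mathcal E|.$$
By (7), we conclude that $\nu\ge|\Lambda|/12\ge q^2n^2/600$. But
$$\nu\le(\Delta+1)r\le306\,q^2\,\frac{L^2H(d+H)N^3}{n^2}\le306\cdot10^{-6}\,q^2n^2,$$
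a contradiction. ∎

**Remark 3.6.** The proof uses only $nq$ symbols, and $q$ can be taken polynomial in the entries of the shape. The obstruction therefore does not come from a large vocabulary. The proof also applies unchanged under any fixed attention mask. The threshold for $M$ must depend on $P$: for fixed $M$, one head can encode the whole input in a single number, and a large enough MLP can look up the answer.

## 4 Strassen attention – One head in place of a linear dimension

We now give upper bounds. The constructions with standard attention use the multiplication and division gates of Definition 2.1. We begin by removing the softmax normalization; a trick of this kind also appears in [13].

**Lemma 4.1.** *Let $N=n\ge2$. Suppose position $j$ holds vectors $q_j,k_j,v_j$, the indicator $\delta_j$ of $j=1$, and $\delta_jk_j$. One standard layer with two heads computes $\sum_je^{q_i\cdot k_j}v_j$ at every position $i$.*

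*Proof.* The first head has scores $q_i\cdot k_j$ and values $(v_j,\delta_j)$. It returns the desired sum divided by its normalizer $S$, together with $e^{q_i\cdot k_1}/S$. The second head has scores $q_i\cdot\delta_jk_j$ and values $\delta_j$. It returns $e^{q_i\cdot k_1}/(e^{q_i\cdot k_1}+n-1)$. The MLP recovers $e^{q_i\cdot k_1}$, then $S$, then the sum. ∎

**Theorem 4.2.** *For all $n\ge2$ and $M$, each of the following computes $F_i-\tau_i$ exactly, and so solves $\mathrm{SoftMatch3}[n,M]$ without pause tokens:*

1. *one Strassen head with $d=6$ and a linear MLP;*
2. *a standard Transformer with $L=2$, $H=1$ and $d,P=O(n)$;*
3. *a standard Transformer with $L=O(n)$, $H=2$ and $d,P=O(1)$.*

*Proof.* **One Strassen head.** Take $x_i=(\tau_i,1,p_i,p_i^2,0,0)$ and
$$f_i=(-2p_i,1,0,-2p_i,1,0),\quad g_j=(p_j,-p_j^2,-2p_j,0,0,0),\quad h_k=(0,0,p_k,p_k,-p_k^2,0).$$
The score is $p_i^2-s_{ijk}^2$, and the term $p_i^2$ cancels in the softmax. Use the value $(0,0,0,0,p_j,1)\odot(0,0,0,0,1,p_k)$. After the residual connection, the sum of coordinates 3, 5 and 6, minus coordinate 1, is $F_i-\tau_i$.

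**Two wide layers.** Put $R_{ik}=\exp(-2p_ip_k-p_k^2/2)$, so that
$$e^{-s_{ijk}^2}=e^{-p_i^2}\,e^{-2p_ip_j-p_j^2}\,R_{ik}R_{jk}.$$
Let the encoding at position $k$ contain $1,p_k,p_k^2,R_{kk}$, the unit vector $\mathbf e_k\in\mathbb R^n$, and $p_k\mathbf e_k$.

The first head has scores $\log R_{ik}$ and values $(\mathbf e_k,p_k\mathbf e_k)$. It gives position $i$ the vectors $(R_{ik})_k$ and $(p_kR_{ik})_k$ up to a common factor. The MLP finds this factor using $\mathbf e_i$ and $R_{ii}$.

The second head has scores $-2p_ip_j-p_j^2$ and values $(R_{jk})_k$. Call its output $(Y_{ik})_k$. By the symmetry between $j$ and $k$ in (1),
$$F_i=p_i+2\,\frac{\sum_kp_kR_{ik}Y_{ik}}{\sum_kR_{ik}Y_{ik}}.$$

**Many narrow layers.** Process $k=1,\dots,n$ in turn. The MLP forms the indicator $\mathrm{ReLU}(1-(i-k)^2)$ of position $k$, and a uniform head broadcasts $p_k$. Now $-s_{ijk}^2$ is an inner product of three-dimensional vectors known at positions $i$ and $j$. Lemma 4.1 supplies the terms with index $k$ in both sums of (1), and each position accumulates them. ∎

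Consequently, for every constant $L\ge2$ and constant $H$, the embedding dimension needed to solve the task for all $M$ with a fixed shape and no pause tokens is $\Theta(n)$.

## 5 Disentangling Strassen from Tree and Third-Order attentions

Let $G$ be a fixed connected simple graph on $\{0,\dots,k\}$, with $k\ge1$. A *$G$-head* at position $j_0=i$ ranges over tuples $(j_1,\dots,j_k)$. Its scores and values are
$$\sum_{\{a,b\}\in G}x_{j_a}^\top Q_{ab}\,x_{j_b}\qquad\text{and}\qquad V_1x_{j_1}\odot\dots\odot V_kx_{j_k}.$$
Up to a constant factor in the dimension, these are the connected poly-attention mechanisms of degree two [5]. A single edge gives standard attention, and a triangle gives Strassen attention.

**Theorem 5.1.** *If $G$ is a tree, every $G$-head of dimension $d_0$ is computed exactly by a standard Transformer with $L,H=O(1)$, $d=O(d_0)$ and $P=O(d_0^2)$. If $G$ has a cycle, a one-layer, constant-size Transformer with one $G$-head solves $\mathrm{SoftMatch3}[n,M]$, for every $n$ and $M$. In that case, no standard shape satisfying the hypothesis of Theorem 3.4 can simulate all such Transformers.*

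*Proof.* **Trees.** We use the usual dynamic program on a tree, which also gives the quadratic running time in [5]. Root $G$ at $0$. For a vertex $b$ with parent $a$, define
$$\mu_b(j)=\sum_{j'}e^{x_j^\top Q_{ab}x_{j'}}\Big(V_bx_{j'}\odot\bigodot_{c\text{ child of }b}\mu_c(j')\Big).$$
Lemma 4.1 computes these vectors from the leaves upward. The numerator of the head at position $i$ is the coordinatewise product of $\mu_b(i)$ over the children $b$ of the root. The same computation with all values equal to $1$ gives the denominator.

**Cycles.** Cut a cycle into three nonempty arcs, and attach the remaining vertices to adjacent parts one at a time. This partitions $G$ into three connected, pairwise adjacent parts. Give each edge inside a part the score $-K(j_a-j_b)^2$, which is bilinear in the features $(1,j,j^2)$. As $K\to\infty$, attention concentrates on tuples that are constant on each part. Call the three indices $i,j,k$, where $i$ belongs to the part containing $0$.

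Select one edge between each two parts. Give these edges the scores $-2p_ip_j-p_j^2$, $-2p_jp_k$ and $-2p_kp_i-p_k^2$, and give all remaining edges score zero. Choose values that return $p_j$ and $p_k$, as in Theorem 4.2. The output converges to $F_i-\tau_i$. There are finitely many inputs $p$, so the error is below $\varepsilon$ for large $K$. ∎

Strassen attention was proposed as a cheaper substitute for third-order attention. Our last result shows that this substitution also loses something that moderate depth does not restore. Let $\mathrm{SoftProduct3}[n,M]$ be the task of Definition 2.2 with the score $z_{ijk}=p_ip_jp_k$ in (1). One third-order head solves it, using the encoding and values of Theorem 4.2(1).

**Theorem 5.2.** *Let $N\ge n\ge10$ and fix a shape with $LHN^2<n^3/750$. For all sufficiently large $M$, no Transformer of this shape with standard or Strassen heads solves $\mathrm{SoftProduct3}[n,M]$.*

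*Proof.* Suppose otherwise and apply Lemma 3.5. Consider the tuples $\lambda=(w,i,j,k)$ with $\gamma_w=1$ and $(i,j,k)\in I_1\times I_2\times I_3$. There are at least $q^2n^3/250$ of them. Take a twist of the form
$$\chi=\sum_\lambda\alpha_\lambda\,\chi_{b(w_i)+b(w_j)+b(w_k)},\qquad \alpha_\lambda\in\mathbb R.$$
Every score in the network is a sum of pairwise inner products, and at most $3q^2LHN^2$ such products occur in all runs together. This is fewer than the number of tuples. So some nonzero vector $\alpha$ makes $\chi$ vanish on all of them, and the right side of (5) reduces to $\mathrm{err}$.

By uniqueness of binary expansions, the functional indexed by $\lambda$ equals $1$ on the product of the values of $w_i,w_j,w_k$. It equals $0$ on every other product of three symbol values. The left side of (5) is therefore
$$2\sum_\lambda\alpha_\lambda\,(s^w_{ijk}-F_i^w)\,e^{z^w_{ijk}},$$
and the exponentials in this sum are distinct monomials.

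For $i\in I_1$ we have $c_i<0$. The average $F_i^w$ is thus dominated by the two positions with coefficients $-8m$ and $4m+1$, which gives $F_i^w-(c_i-4m+1)u^B\prec u^B$. Since $c_j+c_k+4m-1>0$, every factor $s^w_{ijk}-F_i^w$ is $\asymp u^B$. Hence the nonzero summands have distinct leading monomials. Their sum has absolute value at least $\exp(-O(u^{3B}))$, which exceeds $|\mathrm{err}|$. ∎

## 6 Future directions and limitations

At infinite precision, standard, Strassen and third-order attention are separated by polynomial gaps, even when the weaker mechanism is given polynomial depth. Three questions remain.

First, Fact 2.3 is not quantitative. We obtain a positive error that no choice of real weights can remove, but no numerical estimate of it. The results therefore say nothing about the accuracy used in practice, and the Boolean Match3 conjecture remains open. An explicit bound on $M$ would be a natural next step.

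Second, at constant size the depth needed for SoftMatch3 lies between $\Omega(\sqrt n)$ and $O(n)$. We expect the upper bound to be the truth. The loss in our proof comes from the factor $\Delta+1$ in Lemma 3.3.

Third, the binary relation composition task of [11] supplies its relations entry by entry, rather than through inner products of tokens. Our argument does not cover it. It would be interesting to know whether twisted derivations can separate its soft counterpart, triangular attention, from deep standard attention.
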